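# Cross-Category Assortment Optimization beyond Markov Chain Choice: Tight Approximation and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Housni, Sun and Udwani (2025) showed that assortments for complementary categories can be jointly optimized in polynomial time when substitution within each category follows a Markov chain. They asked whether this extends to other models, such as nested logit. We determine the approximability of the problem for every class of ranking-based models whose single-category problem, with arbitrary arrivals, has an approximation scheme. Each class has an *invariance index* $\alpha$. If every path contains at most $d$ downstream categories from the class, we give a $(1-\epsilon)\alpha^d$-approximation and show that $\alpha^d+\epsilon$ is NP-hard. Among models with full support, $\alpha=1$ holds only for Markov chains. For nested logit, we prove $6/25\le\alpha\le1/3$. With two categories, the approximation threshold is exactly $1/2$ for a single nest. With arbitrarily many nests, it tends to $1/3$ as the no-purchase share tends to one.

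## 1. Introduction

A purchase in one category often determines what a customer looks for in the next. A retailer who sells phones and cases should therefore plan the two assortments together.

El Housni, Sun and Udwani (2025), henceforth ESU, model this dependence by letting the upstream purchase determine the distribution of the customer's favorite downstream product. Their main theorem gives an exact polynomial-time algorithm for two categories with Markov chain (MC) substitution, and they extend it to directed acyclic graphs (DAGs) of categories. The proof uses an invariance property of MC models: one assortment is optimal for every arrival distribution. ESU leave open whether the problem remains tractable for non-Markovian downstream models, and they single out nested logit (NL) in their Remark 1.

In this paper, we answer that question and extend the theorem to general choice models, with matching hardness results.

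### 1.1. Summary of Our Results

**A tight extension.** The invariance index $\alpha$ compares the best single assortment with a seller who knows the customer's favorite product. Theorem 1 shows that the approximation threshold of the joint problem is exactly $\alpha^d$. When every category is MC, the algorithm is exact and recovers the theorem of ESU.

**A converse.** A model that gives positive probability to every ranking has index one only if it is an MC model (Theorem 2). Copies of any other fixed model with full support make the joint problem NP-hard to approximate within some constant.

**Nested logit.** Theorem 1 applies to NL with any number of nests and any dissimilarity parameters in $(0,1]$. Theorems 3 and 4 and Corollary 2 give the following bounds.

| Downstream models | Index $\alpha$ | NP-hard with two categories |
|---|---|---|
| NL, one nest, fixed dissimilarity below one | $1/2$ | $1/2+\epsilon$ |
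| NL, no-purchase share tending to one | tends to $1/3$ | $1/3+\epsilon$ |
| All NL models | in $[6/25,\,1/3]$ | $1/3+\epsilon$ |
| Mixtures of $K$ MC models | $1/K$ | |

We do not determine the numerical value of $\alpha$ for the class of all NL models. Our algorithm attains it up to $\epsilon$, and is best possible on DAGs, whatever that value is.

*Outline.* Section 2 defines the model. Section 3 gives the general results, Section 4 treats NL, and Section 5 concludes. The appendices contain the remaining proofs.

### 1.2. Related Work

**Assortment optimization with complementarity.** The closest work is ESU, whose backward induction with adjusted prices we reuse. They also give a two-category guarantee when one fixed assortment is approximately optimal for all arrivals, and a two-candidate argument for mixtures of independent demand and multinomial logit. Under NL, no fixed assortment achieves a constant factor for all arrivals (Appendix C.5), so we use lotteries over assortments. Ke and Wang (2022) and He et al. (2026) prove hardness for different, logit-based multi-purchase models.

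**Non-Markovian choice and personalization.** Davis et al. (2014) solve the ordinary NL assortment problem. Li and Udwani (2023) and Ma (2023) study how NL differs from MC. Akcay et al. (2026) prove hardness when choice is conditioned on past transactions. Gallego and Berbeglia (2021) and El Housni and Topaloglu (2023) bound the value of personalized assortments. Our index is the reciprocal of such a value.

**Techniques.** Computing a robust lottery from an approximate oracle follows Chen et al. (2017). Our reduction uses the partition-system idea of Feige (1998) and standard list decoding. Turning a gap example into matching hardness is in the spirit of Raghavendra (2008). The approximation scheme uses trimming (Woeginger 2000) and guessed denominators (Désir et al. 2022).

## 2. Model

### 2.1. Categories and Networks

We use the model of ESU. A category has a set $N$ of $n$ products and a no-purchase option $0$. We write $S^+=S\cup\{0\}$.

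For each $\ell\in N$, a *choice model* specifies a distribution over rankings of $N^+$ that place $\ell$ first. A customer with *entry state* $\ell$ draws such a ranking and takes her best option in $S^+$. This option is $j$ with probability $\phi(j,S\mid\ell)$. Entry state $0$ yields no purchase. A random utility model defines $\phi$ by conditioning on the first choice. In an MC model, the customer follows a Markov chain, eventually absorbed at $0$, and ranks options by their first visits (Berbeglia 2016).

Categories form a DAG. Each root has its own entry distribution. In any other category $W$, the customer selects a parent $U$ with probability $\omega_{UW}$. If she chose $i\in N_U^+$ there, her entry state in $W$ is $\ell$ with probability $\lambda^{UW}_{i\ell}$. Prices are nonnegative and $r_0=0$. The goal is to choose one assortment per category to maximize total expected revenue.

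For a class $\mathcal C$ of models, a *$\mathcal C$-network of depth $d$* is a DAG in which each category is given as an MC model or as a member of $\mathcal C$, and each directed path has at most $d$ non-root categories of the second kind.

### 2.2. The Invariance Index

Given prices $r$, let $g_\ell(S)=\sum_{j\in S}r_j\phi(j,S\mid\ell)$ and $g^*_\ell=\max_Sg_\ell(S)$. Define
$$\alpha(\phi)=\inf_{r,\lambda\ge0:\ \lambda\cdot g^*>0}\ \frac{\max_S\lambda\cdot g(S)}{\lambda\cdot g^*},\qquad \alpha(\mathcal C)=\inf_{\phi\in\mathcal C}\alpha(\phi).$$
Optimizing for the largest term of $\lambda\cdot g^*$ shows that $\alpha(\phi)\ge1/n$.

**Fact 1** (Blanchet et al. 2016; ESU, Appendix B.1). *For an MC model, an assortment $S$ with $g(S)=g^*$ exists and can be computed in polynomial time.*

We call $\mathcal C$ *tractable* if two conditions hold:

1. Choice probabilities can be computed within a factor $1\pm\delta$ in time polynomial in the input size and $1/\delta$.
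2. The single-category problem $\max_S\lambda\cdot g(S)$, for arbitrary $\lambda$ and $r$, has a polynomial-time approximation scheme (PTAS).

### 2.3. Special Case: Nested Logit

Products are partitioned into nests $N_1,\dots,N_m$ with dissimilarity parameters $\gamma_h\in(0,1]$. We parameterize the model by its positive market shares under the full assortment: $a_0$ for no purchase, $a_h$ for nest $h$, and $x_j$ for product $j$ within its nest. Thus $a_0+\sum_ha_h=1$ and $x(N_h)=1$.

We use the standard utilities of McFadden (1978). Option $j$ has utility $-\log T_j$, where
$$\Pr(T_j>t_j\ \forall j)=e^{-H(t)},\qquad H(t)=a_0t_0+\sum_ha_h\Big(\sum_{j\in N_h}x_jt_j^{1/\gamma_h}\Big)^{\gamma_h}.$$
For an assortment $S$, let $X_h=x(S\cap N_h)$. Let $\bar r_h$ be the $x$-weighted average price of $S\cap N_h$, or zero if that set is empty. Without conditioning, nest $h$ is chosen with the usual probability $a_hX_h^{\gamma_h}/(a_0+\sum_ka_kX_k^{\gamma_k})$.

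For $u\ge1$, put $B_h(u)=1+X_h(u^{1/\gamma_h}-1)$, $f_h=B_h^{\gamma_h}$ and $Q_h=B_h^{\gamma_h-1}$, and define
$$D(u)=a_0u+\sum_ha_hf_h(u),\qquad F(u)=\sum_ha_h\bar r_hf_h'(u),\qquad \Gamma(u)=\int_1^u\frac F{D^2}.$$
We add a subscript for the assortment when needed. Let $\tau_h\in(1,\infty]$ have survival function $Q_h$.

**Lemma 1.** *For $\ell\in N_k\setminus S$ and $j\in S\cap N_h$,*
$$\phi(j,S\mid\ell)=\frac{x_j}{X_h}\int_1^\infty\Big(\frac{a_hf_h'Q_k}{D^2}-\mathbf 1\{h=k\}\frac{Q_k'}D\Big),\qquad\phi(0,S\mid\ell)=\int_1^\infty\frac{a_0Q_k}{D^2}.$$
*Consequently,*
$$g_\ell(S)=R_k(S):=\mathbb E\Big[\Gamma(\tau_k)+\frac{\bar r_k}{D(\tau_k)}\Big].\tag1$$

The proof is in Appendix A.

## 3. Assortment Optimization

### 3.1. A Tight Algorithm for a General DAG

We replace the invariant assortment of Fact 1 by a lottery that serves all entry states.

**Lemma 2.** *Fix a tractable class and $\epsilon>0$. In polynomial time, one can compute assortments $S_1,\dots,S_T$ and numbers $\hat g_\ell$ such that, for every $\ell$,*
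$$\frac1T\sum_tg_\ell(S_t)\ge\hat g_\ell\ge(1-\epsilon)\alpha(\phi)g_\ell^*.$$

*Proof.* Apply the PTAS to each entry state to obtain $b_\ell\in[g_\ell^*,(1+\epsilon)g_\ell^*]$, and discard states with $b_\ell=0$.

The multiplicative weights algorithm (Arora et al. 2012) chooses distributions $p^t$ before seeing vectors $c^t\in[0,1]^n$, and guarantees
$$\min_\ell\frac1T\sum_tc^t_\ell\ge\frac1T\sum_tp^t\cdot c^t-O\big(\sqrt{(\log n)/T}\big).$$
In round $t$, obtain $S_t$ from the PTAS with $\lambda_\ell=p_\ell^t/b_\ell$. Let $c_\ell^t$ be a lower estimate of $g_\ell(S_t)/b_\ell$, accurate within a factor $1-\epsilon$. By the definition of the index, $p^t\cdot c^t\ge(1-O(\epsilon))\alpha(\phi)$.

Since $\alpha(\phi)\ge1/n$, polynomially many rounds make the error term at most $\epsilon\alpha(\phi)$. Set $\hat g_\ell=b_\ell\sum_tc_\ell^t/T$ and rescale $\epsilon$. ∎

**Algorithm 1.** Process the categories in reverse topological order. At category $U$:

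1. For $i\in N_U^+$, set $r_i'=r_i+\sum_W\omega_{UW}\sum_\ell\lambda^{UW}_{i\ell}\hat v^W_\ell$, where $W$ ranges over the children of $U$. Use the prices $(r_i'-r_0')^+$ in Steps 2 and 3.
2. If $U$ is a root, let $L_U$ consist of one assortment for its entry distribution, obtained from Fact 1 or the PTAS.
3. Otherwise, obtain a lottery $L_U$ and bounds $\hat g$ from Fact 1 or Lemma 2. Set $\hat v^U_\ell=r_0'+\hat g_\ell$ and $\hat v^U_0=r_0'$.
4. Delete the products with $r_i'<r_0'$ from every assortment of $L_U$.

Finally, treat the lotteries as independent and select one assortment from each by the method of conditional expectations.

**Theorem 1.** *Let $\mathcal C$ be a class of choice models with index $\alpha$. Fix $d\ge1$ and $\epsilon>0$.*

*(a) If $\mathcal C$ is tractable, Algorithm 1 is a deterministic polynomial-time $(1-\epsilon)\alpha^d$-approximation for $\mathcal C$-networks of depth $d$. It is exact if every category is MC.*

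*(b) If $\alpha<1$, it is NP-hard to approximate $\mathcal C$-networks of depth $d$ within $\alpha^d+\epsilon$, even when the DAG is a tree.*

*Proof.* We prove (a) here and (b) in Appendix B. For fixed assortments, define
$$v_i^U=r_i+\sum_W\omega_{UW}\sum_\ell\lambda^{UW}_{i\ell}\sum_{j\in S_W^+}\phi_W(j,S_W\mid\ell)v_j^W.$$
The distribution of the choice in $W$ is linear in the distributions at its parents. Total revenue is therefore the sum, over roots $U$, of the expected value of $v^U$ at the chosen option.

Consider one category. Step 4 deletes only products whose price in Steps 2 and 3 is zero, so it lowers no $g_\ell$. After this step, the revenue from state $\ell$ under $r'$ equals $r_0'+g_\ell(S)$. No assortment earns more than $r_0'+g_\ell^*$ under $r'$. Hence the lottery of a non-root category earns at least $\hat v_\ell$ under $r'$. Since $r_0'\ge0$, this is at least $\beta$ times the best revenue from $\ell$, where $\beta=(1-\epsilon)\alpha$. For an MC category, the factor is one.

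Let $v^*$ be the values under an optimal solution. Let $d(U)$ be the largest number of $\mathcal C$-categories on a path strictly below $U$. Under the independent lotteries, $v^W$ is independent of $S_W$, because it depends only on assortments below $W$. Backward induction now gives
$$\mathbb E\,v_i^U\ge r_i'\ge\beta^{d(U)}v_i^{*U}.$$
Each root loses at most one further factor $1-\epsilon$. The expected revenue is thus at least $(1-\epsilon)\beta^d$ times the optimum.

With $M$ categories, revenue is a polynomial of degree at most $M$ in the choice probabilities, with nonnegative coefficients. Estimating those probabilities to relative error $\epsilon/M$ changes it by a factor $1\pm O(\epsilon)$. Conditional expectations of the estimated revenue are computed by the same recursion. Rescaling $\epsilon$ finishes the proof. If all categories are MC, no step incurs a loss. ∎

### 3.2. Only Markov Chains Are Invariant

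A model has *full support* if, for each $\ell$, every ranking that places $\ell$ first has positive probability.

**Theorem 2.** *A model with full support has $\alpha(\phi)=1$ if and only if its probabilities $\phi(j,S\mid\ell)$ are those of an MC model.*

*Proof.* One direction is Fact 1. Suppose $\alpha(\phi)=1$. Taking $\lambda=\mathbf 1$ shows that, for all prices, some assortment is optimal for every entry state.

Fix $S\ne\emptyset$ and distinct products $\ell,k\notin S$, and write $S'=S\cup\{k\}$. Let $2\eta$ be the smallest probability of a ranking. Give the products of $S$ prices in $[1-\eta,1]$, give $k$ a price $c\in[0,1]$, and give all other products price zero.

Deleting a product of price zero hurts no state. Adding $j\in S$ to an assortment also hurts no state:

- State $j$ previously earned at most $1-2\eta\le r_j$.
- Any other unoffered state ranks $j$ second and $0$ third with probability at least $2\eta$. Its revenue changes by at least $2\eta(1-\eta)-\eta\ge0$.

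Thus one of $S$ and $S'$ is optimal for all states.

Put $p=\phi(k,S'\mid\ell)\in(0,1)$. The numbers $\nu_j=[\phi(j,S\mid\ell)-\phi(j,S'\mid\ell)]/p$ form a distribution on $S^+$. Passing from $S$ to $S'$ changes $g_k$ by $c-g_k(S)$ and changes $g_\ell$ by $p(c-\nu\cdot r)$. These changes cannot have opposite signs for any $c$, so $\nu\cdot r=g_k(S)$. This holds on an open set of prices, and therefore
$$\phi(j,S\mid\ell)=\phi(j,S'\mid\ell)+\phi(k,S'\mid\ell)\,\phi(j,S\mid k),\qquad j\in S^+.\tag2$$

The chain with transition probabilities $\rho_{\ell j}=\phi(j,N\setminus\{\ell\}\mid\ell)$ also satisfies (2), by the strong Markov property. It agrees with $\phi$ when at most one product is missing. Equation (2) and its counterpart with $\ell$ and $k$ exchanged form a nonsingular system, because $p<1$. They determine the probabilities at $S$ from those at larger assortments. Induction on $|N\setminus S|$ shows that the two models agree. ∎

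Applying Theorem 1(b) to $\mathcal C=\{\phi\}$ gives the following.

**Corollary 1.** *Fix any non-MC model $\phi$ with full support. Unless P = NP, there is no PTAS for networks with one MC root whose children are copies of $\phi$.*

We can also quantify the effect of latent classes. In a *mixture of $K$ MC models*, a customer follows one of $K$ chains, with mixing weights that may depend on her entry state.

**Corollary 2.** *Mixtures of $K$ MC models have index $1/K$. Networks of depth $d$ with MC roots admit a $K^{-d}$-approximation. For $K\ge2$, achieving $K^{-d}+\epsilon$ is NP-hard.*

*Proof.* The uniform lottery over the $K$ invariant assortments earns at least $g_\ell^*/K$ from every state. Use it in Step 3 of Algorithm 1.

For the upper bound on the index, take products $j=1,\dots,K$ with prices $M^j$, and products $\ell_1,\dots,\ell_K$ with price zero. State $\ell_k$ follows the chain $\ell_k,1,2,\dots,k,0$ and has weight $M^{-k}$. Then $\lambda\cdot g^*=K$. If $j$ is the smallest numbered product offered, then $\lambda\cdot g(S)\le\sum_{k\ge j}M^{j-k}\le M/(M-1)$. Let $M\to\infty$ and apply Theorem 1(b). ∎

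## 4. Assortment Optimization under Nested Logit

Equation (1) exposes three competing goals within a nest. The seller may want to sell a product to customers who enter at it, to retain customers who enter elsewhere in its nest, or to attract customers from other nests. These goals can require three incompatible assortments. Nests also take demand from one another, and the main work is to bound this second loss independently of their number.

**Theorem 3.** *The class of NL models is tractable. Moreover:*

*(a) Its index lies in $[6/25,1/3]$.*

*(b) Every NL model with $a_0\ge1/2$ has index at least $a_0^2(2a_0-1)/3$.*

*(c) For each $\gamma\in(0,1)$, the class of single-nest models with parameter $\gamma$ has index $1/2$.*

The hard instances of Theorem 1(b) have many downstream categories. For NL, one is enough.

**Theorem 4.** *Consider two categories, with MC upstream and NL downstream. For every $\epsilon>0$, it is NP-hard to approximate the optimal revenue within*

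*(a) $1/3+\epsilon$, even if every $\gamma_h=1/3$ and $a_0\ge1-\epsilon$;*

*(b) $1/2+\epsilon$, even with a single nest and any fixed $\gamma\in(0,1)$.*

Both theorems are proved in Appendix C. At $\gamma=1$, NL is multinomial logit and the problem is exactly solvable. For a single nest, the threshold therefore drops from $1$ to $1/2$ as soon as $\gamma<1$.

## 5. Conclusion

The invariance index determines how well cross-category assortments can be optimized, and among models with full support only Markov chains have index one. Nested logit makes the joint problem hard even for two categories, but it admits a constant-factor approximation. It remains open whether the index of the full NL class equals $1/3$.

## Appendix A. Omitted Details and Proofs in Section 2

### A.1. Proof of Lemma 1

Consider the event that $\ell$ is first in $N^+$ and $j$ is first in $S^+$. Its density at $T_\ell=s$, $T_j=su$ is $(H_\ell H_j-H_{\ell j})e^{-H}$. Here subscripts denote partial derivatives, evaluated at $t=s$ outside $S^+$ and $t=su$ on $S^+$. At that point,
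$$H=sD,\quad H_\ell=a_kx_\ell Q_k,\quad H_j=\frac{x_j}{X_h}a_hf_h',\quad H_{\ell j}=\mathbf 1\{h=k\}\frac{a_kx_\ell x_jQ_k'}{sX_k}.$$
For $j=0$, we have $H_0=a_0$ and $H_{\ell0}=0$. Integrate against $s\,ds\,du$ and divide by $\Pr(\ell\text{ is first})=a_kx_\ell$. This gives the stated probabilities. Equation (1) follows from Fubini's theorem. ∎

### A.2. Three Basic Facts

Let $D_0(u)=1+a_0(u-1)$, the function $D$ of the empty assortment.

**(F1)** Let $Z_h$ equal $1$ with probability $X_h$, and be distributed as $\tau_h$ otherwise. Then $f_h(u)=\mathbb E\max(1,u/Z_h)$, because both sides solve $f-uf'=(1-X_h)Q_h$ with $f(1)=1$. It follows that
$$f_h'(u)=X_hu^{1/\gamma_h-1}Q_h(u)=\mathbb E[Z_h^{-1};Z_h\le u],\qquad\mathbb EZ_h^{-1}=X_h^{\gamma_h}.$$
Hence $F$ is nondecreasing, $D$ is convex, $D(u)/u$ is nonincreasing, and $a_0u\le D_0\le D\le u$.

**(F2)** If $T\subseteq S$, then $D_T\le D_S$ and $D_T/D_S$ is nonincreasing. To see this, put $w=u^{-1/\gamma}$. A nest whose share rises from $X'$ to $X$ contributes a positive multiple of
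$$\int_{X'}^X(1-w)\big(\xi+w(1-\xi)\big)^{\gamma-1}d\xi$$
to $(D_S-D_T)/u$. This is nondecreasing in $u$, while $D_T/u$ is nonincreasing.

**(F3)** Suppose $\psi$ changes sign at most once, from positive to negative, and $W\ge0$ is nonincreasing. Then $\int\psi\ge0$ implies $\int W\psi\ge0$, under any measure. Indeed, $W\psi\ge c\psi$ for a suitable constant $c\ge0$.

## Appendix B. Omitted Details and Proofs in Section 3

### B.1. A Gap Lemma

A Label Cover instance is a bipartite graph with a map $\pi_e:[q]\to[q]$ on each edge $e=(p,v)$. A labeling satisfies $e$ if $\pi_e$ maps the label of $p$ to that of $v$. For every $\eta>0$, there is a $q$ for which it is NP-hard to distinguish two cases (Arora et al. 1998, Raz 1998). In the YES case, some labeling satisfies all edges. In the NO case, none satisfies more than an $\eta$ fraction.

Fix a finite set $\Theta$ of *types* with a rational distribution $\mu$, a finite set of *options*, and a payoff $G(\theta,s)\ge0$. Draw a uniform edge $e=(p,v)$ and an independent $c\sim\mu^{\otimes q}$. Call $y=(v,c)$ the *site*, and let $w_y$ be its probability. There are polynomially many sites. Given a labeling $b$ of the left vertices, define the type $\theta=c_{\pi_e(b(p))}$, which has distribution $\mu$.

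**Lemma 3.** *For every $\epsilon>0$, there is an $\eta>0$ with the following property. In the YES case, some $b$ makes $\theta$ a function of $y$. In the NO case, for every $b$ and every choice of options $(s_y)$,*
$$\mathbb E\,G(\theta,s_y)\le\max_s\mathbb E_\mu G(\theta,s)+\epsilon.$$

*Proof.* Under a satisfying labeling, $\theta$ is the coordinate of $c$ indexed by the label of $v$.

For the NO case, scale $G$ into $[0,1]$ and put $M=\max_s\mathbb E_\mu G(\theta,s)$. Let $I_v$ be the set of labels $i$ with $\mathbb E_cG(c_i,s_{v,c})>M+\epsilon/2$. If $I_v\neq\emptyset$, the empirical distribution of $(c_i)_{i\in I_v}$ has expected $\ell_1$-distance at most $\sqrt{|\Theta|/|I_v|}$ from $\mu$, by Cauchy–Schwarz. Averaging over $i\in I_v$ gives $|I_v|\le4|\Theta|/\epsilon^2$.

Label each $v$ with a random element of $I_v$. The NO condition shows that $\pi_e(b(p))\in I_v$ for at most a $4|\Theta|\eta/\epsilon^2$ fraction of edges. Every other edge has conditional payoff at most $M+\epsilon/2$. Take $\eta=\epsilon^3/(8|\Theta|)$. ∎

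**The root category.** All our reductions use the same MC root. Its products are the pairs $(p,i)$ of a left vertex and a label, each with price zero. The customer enters at $(p,1)$, with $p$ distributed as above, and follows the path $(p,1),\dots,(p,q),0$. No purchase leads to entry state $0$ downstream and earns nothing. We may therefore assume that every $(p,q)$ is offered, so that an assortment amounts to a labeling $b$.

A buyer of $(p,i)$ draws a site and a type from the experiment above, conditional on $p$ and with $b(p)=i$. To specify the transition vectors, it suffices to say how she enters downstream given $(y,\theta)$.

### B.2. Proof of Theorem 1(b)

By continuity, we can choose $\phi\in\mathcal C$, rational prices $r$, and a rational distribution $\mu$ on $N$ such that $\max_S\mu\cdot g(S)\le(\alpha+\epsilon)Y$, where $Y=\mu\cdot g^*>0$. Apply Lemma 3 with accuracy $\epsilon Y$, taking entry states as types, assortments as options, and $G(\ell,S)=g_\ell(S)$.

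Give the root one child per site, each a copy of $(\phi,r)$. A customer with site $y$ and type $\theta$ enters child $y$ at $\theta$ and all other children at $0$. Call this instance $\mathcal I_1$. Its optimum is $Y$ in the YES case and at most $(\alpha+2\epsilon)Y$ in the NO case.

To build $\mathcal I_d$, set all prices in $\mathcal I_1$ to zero and attach a private copy of $\mathcal I_{d-1}$ below each child. A buyer of $j$ enters the root of that copy, using its entry distribution, with probability $r_j/r_{\max}$. In all other cases she enters at $0$. Then
$$\mathrm{OPT}(\mathcal I_d)=\mathrm{OPT}(\mathcal I_1)\,\mathrm{OPT}(\mathcal I_{d-1})/r_{\max}.$$
For fixed $d$, this is a tree of polynomial size with gap $(\alpha+2\epsilon)^d$. Rescaling $\epsilon$ completes the proof. ∎

## Appendix C. Omitted Details and Proofs in Section 4

### C.1. A Price Bound and the Lower Bound in Theorem 3(c)

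**Lemma 4.** *Let $P$ take values in $(0,1)$, with $P(X)/[X(1-P(X))]$ nonincreasing. Suppose $S$ maximizes $P(X)(\bar r-z)$ over a family of subsets of one nest that is closed under deletion, and the maximum is $\xi>0$. Then every price in $S$ is at least $z+\xi$.*

*For $\gamma<1$, the condition on $P$ holds for $\mathbb E[1/D_0(\tau)]$ and for $\mathbb E[1/\tau]$.*

*Proof.* The objective exceeds $\xi$ exactly when
$$\frac{P(X)}{X(1-P(X))}\sum_{j\in S}x_j(r_j-z-\xi)>\xi.$$
Equality holds at the maximizer. Deleting a product priced below $z+\xi$ would increase the left side, a contradiction.

In both stated cases, $1-P=\mathbb EQ(\sigma)$, where $\sigma$ has survival function $1/D_0(u)$ or $1/u$. Concavity of $w\mapsto w^{1-\gamma}$ gives
$$-X\,\partial_XQ=(1-\gamma)(1-1/B)Q\le Q(1-Q).$$
Jensen's inequality yields $XP'\le P(1-P)$, which is the required monotonicity. ∎

Now consider a single nest. By Lemma 1, all unoffered entry states have the same purchase probability $P(X)$, and they earn $P(X)\bar r$. Conditioning on the first choice gives
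$$X+(1-X)P(X)=\frac{X^\gamma}{a_0+a_1X^\gamma}.\tag3$$
Therefore
$$\frac P{X(1-P)}=\frac1{a_0}\Big(a_1+\frac{X^{\gamma-1}-1}{1-X^\gamma}\Big).$$
As a function of $-\log X$, the last fraction has a convex numerator and a concave denominator, both vanishing at zero. It is thus nonincreasing in $X$.

Let $R^*$ be the maximum of $P(X)\bar r$ over proper subsets of $N$. By Lemma 4, a maximizer earns at least $R^*$ from every state. The full assortment earns $r_\ell$ from state $\ell$, and $g_\ell^*\le\max(r_\ell,R^*)$. A fair lottery between the two assortments proves $\alpha\ge1/2$. ∎

### C.2. The Lower Bound in Theorem 3(a)

Normalize $\lambda$ to a distribution on $N$, and let $V=\max_S\lambda\cdot g(S)$. Fix $t>V$ and put $z=2t$. No assortment earns at least $t$ from every state.

**Step 1: If all prices in $T$ are at least $z$, then $\Gamma_T(\infty)\le z$.**

Let $o_h=\bar r_h\mathbb E[1/D_0(\tau_h)]$. Let $T_1$ be the part of $T$ in nests with $o_h\ge t$, and let $T_2=T\setminus T_1$. By (F2), $\Gamma_T\le\Gamma_{T_1}+\Gamma_{T_2}$. It suffices to show that $\Gamma_{T_i}(\infty)\ge t$ would make $T_i$ earn at least $t$ from every state. This is clear for offered states and for states in empty nests. It remains to bound $R_k(T_i)$ for a nonempty nest $k$.

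*The assortment $T_1$.* By (F1),
$$D^2\,\frac d{du}\Big[\Gamma-t\Big(1-\frac{D_0}D\Big)\Big]=\sum_ha_h\,\mathbb E\Big[\Big(\frac{\bar r_h}{D_0(Z_h)}-t\Big)\frac{D_0(Z_h)}{Z_h};\,Z_h\le u\Big].$$
Empty nests contribute zero. For the others, $\mathbb E[\bar r_h/D_0(Z_h)]\ge o_h\ge t$, so (F3) makes each term nonnegative. Hence $\Gamma\ge t(1-D_0/D)$. By (1), (F2) and (F3),
$$R_k-t\ge\mathbb E\Big[\Big(\frac{\bar r_k}{D_0(\tau_k)}-t\Big)\frac{D_0(\tau_k)}{D(\tau_k)}\Big]\ge0.$$

*The assortment $T_2$.* Put $I(u)=\int_u^\infty D^{-2}$. If $\sigma$ has survival function $1/D$, then $D(u)I(u)=\mathbb E[1/D'(\sigma)\mid\sigma>u]$. This is nonincreasing because $D$ is convex. Thus
$$\Gamma(\infty)-\Gamma(u)\le F(\infty)I(u)\le F(\infty)I(1)/D(u).$$
Also $I(1)-I(u)\le\int_1^uD_0^{-2}=(u-1)/D_0(u)$. By (F1),
$$F(\infty)I(1)-\Gamma(\infty)=\sum_ha_h\bar r_h\,\mathbb E\frac{I(1)-I(Z_h)}{Z_h}\le\sum_ha_ho_h\le t,$$
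where the sums run over the nests of $T_2$. Substituting in (1) and using $\bar r_k\ge2t$, we obtain
$$R_k\ge\mathbb E\Big[\Gamma(\infty)\Big(1-\frac1{D(\tau_k)}\Big)+\frac t{D(\tau_k)}\Big]\ge t.$$

**Step 2: An upper bound on $g^*$.**

Take any $S$, and let $T=\{j\in S:r_j\ge z\}$. We have
$$F-zD'=-za_0+\sum_ha_hu^{1/\gamma_h-1}Q_h\sum_{j\in S\cap N_h}x_j(r_j-z).$$
Deleting products does not decrease $Q_h$, so $F_S-zD_S'\le F_T-zD_T'$. The right side is nondecreasing by (F1). Step 1 says that $\psi=(zD_T'-F_T)/D_T^2$ has nonnegative integral. Applying (F3) with $W=\mathbf 1_{[1,u]}(D_T/D_S)^2$ yields
$$\Gamma_S(u)\le z\big(1-1/D_S(u)\big)\qquad\text{for all }S\text{ and }u.\tag4$$

Let $\xi_k\ge0$ be the maximum of $(\bar r_k-z)\mathbb E[1/D_0(\tau_k)]$ over subsets of $N_k$. By (1) and (4), $R_k(S)\le z+\xi_k$. Writing $k(\ell)$ for the nest of $\ell$, we get
$$g_\ell^*\le z+(r_\ell-z)^++\xi_{k(\ell)}.\tag5$$

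**Step 3: Two assortments recover the last two terms.**

Let $S^1$ be the union of the maximizers defining the $\xi_k$, using the empty set when $\xi_k=0$. By Lemma 4, its prices in nest $k$ are at least $z+\xi_k$. Let $S^2=\{j:r_j\ge z\}$, which contains $S^1$.

For $S^1$, put $c=\sum_ha_hX_h^{\gamma_h}$ and $s=c/(a_0+c)$. By (F2), $D_0/D$ is at least its limit $1-s$. By (F1), $D\ge\tilde D:=a_0u+\max(1-a_0,cu)$. Lemma 1 then bounds the no-purchase probability from each state by
$$\int_1^\infty\frac{a_0}{\tilde D^2}=1-\frac{s^2}{1-a_0}\le1-s^2.$$
The same bound holds for the larger assortment $S^2$. Every purchase from either assortment pays at least $z$. Thus, for every $\ell$,
$$g_\ell(S^1)\ge zs^2+(1-s)\xi_{k(\ell)},\qquad g_\ell(S^2)\ge zs^2+(r_\ell-z)^+.$$
The $\lambda$-average of each left side is below $t$. In particular, $2s^2\le1$. Combining with (5) gives
$$\frac{\lambda\cdot g^*}t\le2+(1-2s^2)\Big(1+\frac1{1-s}\Big)\le\frac{25}6.$$
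The last inequality is equivalent to $1-7s+(24-12s)s^2\ge0$. It holds because $24-12s\ge15$ and $1-7s+15s^2>0$. Letting $t\downarrow V$ proves $\alpha\ge6/25$. ∎

### C.3. Proof of Theorem 3(b)

In this subsection, let $o_h=\bar r_h\mathbb E[1/\tau_h]$, and let $o_h^*$ be its maximum over subsets of $N_h$. Define
$$b(S)=\int_1^\infty\frac F{u^2}=\sum_ha_h\bar r_h\mathbb EZ_h^{-2},\qquad z=\max_Sb(S).$$
Since $D\ge a_0u$, we have $g_\ell^*\le\max\{r_\ell,(z+o^*_{k(\ell)})/a_0^2\}$.

Delete the products priced below $z$ from a maximizer of $b$. They contributed at most $(1-a_0)z$, and the contributions of the other products do not fall. Let $T$ be the part of the remaining assortment in nests with $o_h\ge z$. In each other nest, $\bar r_h\mathbb EZ_h^{-2}\le X_h\bar r_h+z$. Therefore
$$b(T)+M\ge(2a_0-1)z,\qquad\text{where } M=\sum_{j:\,r_j\ge z}a_{k(j)}x_jr_j.$$

Consider three assortments, using $D\le u$ in (1):

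1. The assortment $T$ earns at least $b(T)$ from every state, since $b(T)\le z$.
2. For $\{j:r_j\ge z\}$, we have $F\ge F(1)=M$, so $M\le z$ and $\Gamma(u)\ge M(1-1/u)$. It earns $r_\ell$ from offered states and at least $M$ from the others.
3. The union of the maximizers defining the $o_h^*$ earns at least $o^*_{k(\ell)}$ from state $\ell$, by Lemma 4.

The three revenues sum to at least $r_\ell+o^*_{k(\ell)}$ if $r_\ell\ge z$, and to at least $(2a_0-1)z+o^*_{k(\ell)}$ otherwise. In both cases, the sum is at least $a_0^2(2a_0-1)g_\ell^*$. The uniform lottery proves the claim. ∎

### C.4. Tractability of Nested Logit

Below, $\mathrm{poly}$ denotes a polynomial in the input size.

**Evaluating probabilities.** We have $-Q'=(1/\gamma-1)Qf'/f$. Each integrand in Lemma 1 is thus a sum of at most two terms, each a constant times a product of boundedly many monotone functions with values in $[0,1]$. Every nonzero probability is at least $2^{-\mathrm{poly}}$, as one sees by integrating over $[1,1+\gamma_k]$. The total mass beyond $\bar u$ is at most $1/(a_0\bar u)$, so we may truncate at $\bar u=2^{\mathrm{poly}}/\delta$.

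Bisection splits $[1,\bar u]$, apart from a set of negligible length, into polynomially many intervals. On each, every factor is either negligible or constant within a factor $1+\delta$. Riemann sums give the required accuracy. The same method evaluates the integrals below, with errors absorbed in $O(\epsilon)$.

**The PTAS.** Normalize $\lambda$, and let $V$ be the optimum. By (4), $\Gamma_S(\infty)\le2V$ for every $S$. Taking $S=N$ shows that $V\ge2^{-\mathrm{poly}}r_{\max}$. With $\Lambda(u)=\sum_h\lambda(N_h\setminus S)Q_h(u)$, the objective is
$$\sum_{j\in S}\lambda_jr_j+\sum_h\lambda(N_h\setminus S)\int\frac{-\bar r_hQ_h'}D+\int\frac{\Lambda F}{D^2}.\tag6$$
Truncating at a suitable $\bar u=2^{\mathrm{poly}}$ loses at most $\epsilon V$.

*Candidate subsets.* A nest enters (6) through four nonnegative sums: $X_h$, $\sum x_jr_j$, $\sum\lambda_jr_j$ and $\lambda(N_h\setminus S)$. Process its products one at a time. Keep one subset for each box of a four-dimensional geometric grid with ratio $1+\epsilon/(2n)$, treating zero separately. This produces a polynomial list that matches the four sums of every subset within a factor $1+\epsilon$.

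Such a replacement changes $B_h$ by at most that factor, pointwise. It therefore changes $f_h$, $Q_h$, $\bar r_hf_h'$ and $\bar r_hQ_h'$ by factors $1\pm O(\epsilon)$. So some assortment $S^\circ$ assembled from the lists has value $(1-O(\epsilon))V$.

*Guessing $D$ and $\Lambda$.* Use the grid of powers of $1+\epsilon$, with $\bar u$ as its last point. For $S^\circ$, the function $\Lambda$ is monotone with values in $[0,1]$. Also $\max(1,cu)\le D(u)\le1+cu$, where $c=D'(\infty)$.

Let $J$ contain the endpoints, the grid points covering $[\epsilon/c,1/(\epsilon c)]$, and the two grid points around each crossing of a multiple of $\epsilon$ by $\Lambda$. Then $|J|=O(\epsilon^{-2})$. Between consecutive points of $J$, either $D$ or $D/u$ varies by at most a factor $1+\epsilon$. Moreover, $\Lambda$ varies by at most $\epsilon$ unless the interval is a single grid cell.

Guess $J$. For each $u\in J$, guess $D(u)$ rounded up to a power $d_u$ of $1+\epsilon$, and $\Lambda(u)$ rounded down to a multiple $l_u$ of $\epsilon$. There are polynomially many guesses. For consecutive $u'<u''$ in $J$ and $u\in(u',u'']$, define
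$$\hat D(u)=\min(d_{u''},\,d_{u'}u/u'),\qquad\hat\Lambda(u)=l_{u''}.$$
Let $\Phi$ be the truncated objective (6) with $\hat D,\hat\Lambda$ in place of $D,\Lambda$. It is additive over nests.

For $S^\circ$, we have $\hat D\le(1+\epsilon)^2D$. We also have $\Lambda-\hat\Lambda\le2\epsilon$, except for the drops of $\Lambda$ within single cells, which sum to at most one. A cell $[u,(1+\epsilon)u]$ contributes at most $\epsilon uF((1+\epsilon)u)/D(u)^2$ to $\Gamma$. By (F1), the tail beyond it contributes at least $uF((1+\epsilon)u)/((1+\epsilon)D(u)^2)$. So each cell contributes at most $2\epsilon\Gamma(\infty)\le4\epsilon V$. It follows that $\Phi(S^\circ)\ge(1-O(\epsilon))V$.

*Dynamic program.* We maximize $\Phi$ over the lists, subject to $D(u)\le d_u$ and $\Lambda(u)\ge l_u$ for $u\in J$. Round each nest's contribution to $D(u)$ down to a multiple of $\epsilon d_u/m$. Round its contribution to $\Lambda(u)$ up to a multiple of $\epsilon/m$. There are constantly many constraints, so dynamic programming over the nests solves the rounded problem in polynomial time.

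The output $S$ satisfies $\Phi(S)\ge\Phi(S^\circ)$. By the monotonicity of $D$, $D/u$ and $\Lambda$, it also satisfies $D_S\le(1+\epsilon)\hat D$ and $\Lambda_S\ge\hat\Lambda-\epsilon$ throughout $[1,\bar u]$. Its true value is therefore at least
$$\Phi(S)/(1+\epsilon)^2-\epsilon\Gamma_S(\infty)\ge(1-O(\epsilon))V.$$
Return the best output over all guesses. ∎

### C.5. Proof of Theorem 4 and the Upper Bounds in Theorem 3

Both reductions use the root of Appendix B.1. The constants $\kappa$ and $\delta$ do not depend on the Label Cover instance. We let $\delta\to0$ first and then $\kappa\to0$. Irrational constants are rounded with errors that vanish with $\delta$.

**Theorem 4(a).** Consider a nest with $\gamma=1/3$ and four products:

| Product | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $x_j$ | $\kappa^{12}$ | $\kappa^{15}$ | $\kappa^{21}$ | the remainder |
| $r_j$ | $\kappa^{-1}$ | $\kappa^{-4}$ | $\kappa^{-7}$ | $0$ |

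For a subset $s$, let $o(s)=\bar r\,\mathbb E[1/\tau]$ and $b(s)=\bar r\int_1^\infty f'/u^2=\bar r\,\mathbb EZ^{-2}$. By (F1), Jensen's inequality and $f'\le\min(Xu^2,X^{1/3})$,
$$\bar r(X^{1/3}-X)\le o(s)\le\bar rX^{1/3},\qquad\bar rX^{2/3}\le b(s)\le2\bar rX^{2/3}.$$
This gives the following estimates for nonempty $s$.

| Product of largest share in $s$ | 4 | 1 | 2 | 3 |
|---|---|---|---|---|
| $o(s)$ | $O(\kappa^{11})$ | $O(\kappa^3)$ | $O(\kappa)$ | $1-O(\kappa)$ |
| $b(s)$ | $O(\kappa^{11})$ | $O(\kappa^7)$ | $\Theta(\kappa^6)$ | $O(\kappa^7)$ |

Let $b^*=\max_sb(s)$. Define $G_1(s)=1$ if $1\in s$, and $G_1(s)=\kappa o(s)$ otherwise. Define $G_2(s)=o(s)\mathbf 1\{4\notin s\}$ and $G_3(s)=b(s)/b^*$. By the table,
$$\max_sG_i(s)\ge1-O(\kappa)\ \text{ for each }i,\qquad\max_s\,(G_1+G_2+G_3)(s)\le1+O(\kappa).\tag7$$

Apply Lemma 3 with accuracy $\kappa$, types $1,2,3$, distribution $\mu=(\kappa,\kappa,1-2\kappa)$, and payoff
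$$G(\theta,s)=\kappa^{-1}\mathbf 1\{\theta=1\}G_1(s)+\kappa^{-1}\mathbf 1\{\theta=2\}G_2(s)+G_3(s).$$
In the YES case, let each site maximize $G_\theta$ for its type. The expected payoff is then at least $3-O(\kappa)$. In the NO case, it is at most $1+O(\kappa)$.

The downstream category has one copy of the nest for each site, with $a_y=\delta w_y$. One more nest, of share $\delta$, contains a single product $\circ$ of price zero. Then $a_0=1-2\delta$ and $(1-2\delta)u\le D\le u$. Suppose $s_y$ is offered in nest $y$. By (1),
$$g_{(y,1)}=\frac{G_1(s_y)}\kappa+O(\delta),\qquad g_{(y,4)}=G_2(s_y)+O(\delta),\qquad\frac{g_\circ}{\delta b^*}=\sum_yw_yG_3(s_y)+O(\delta).$$
The last equation assumes that $\circ$ is not offered. Offering it gives $g_\circ=0$.

A customer with site $y$ and type $\theta$ enters at $(y,1)$, $(y,4)$ and $\circ$ with respective probabilities
$$C\mathbf 1\{\theta=1\},\qquad C\kappa^{-1}\mathbf 1\{\theta=2\},\qquad C/(\delta b^*),$$
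and at $0$ otherwise. Here $C>0$ is a sufficiently small constant. Revenue is at most $C(\mathbb EG(\theta,s_y)+O(\delta))$, with equality when $\circ$ is not offered. The gap therefore tends to $1/3$.

With only one copy of the nest, give states $1$, $4$ and $\circ$ the weights $\kappa$, $1$ and $1/(\delta b^*)$. Then (7) proves the upper bound in Theorem 3(a).

**Theorem 4(b).** Take types $0,1$ with $\mu_1=\kappa^2$, options *on* and *off*, and payoff
$$G=\kappa^{-2}\mathbf 1\{\theta=1,\text{ on}\}+\mathbf 1\{\text{off}\}.$$
Let $w$ be the total weight of the sites that are on, and let $L=\kappa^{-2}\Pr(\theta=1,\ y\text{ is on})$. By Lemma 3 with accuracy $\kappa$, the YES case allows $L=1$ and $w=\kappa^2$. In the NO case, $L\le w+\kappa$.

Set $a_0=a_1=1/2$. By (3), $P(X)\sim2X^\gamma$ as $X\to0$. The nest contains:

- one product per site $y$, with share $\delta w_y$ and price $p=\delta^{-\gamma/2}$, which is offered when $y$ is on;
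- a product $*$, with share $\delta\kappa$ and price $1/P(\delta\kappa)$;
- a product $\circ$, with the remaining share and price zero.

If $*$ is offered and $\circ$ is not, every unoffered state earns $(1+w/\kappa)^{\gamma-1}+o(1)$ as $\delta\to0$, uniformly in $w$. Otherwise every unoffered state earns $o(1)$.

The customer enters at $\circ$ with probability $1/2$, at $y$ with probability $\theta/(2\kappa^2p)$, and at $0$ otherwise. Twice the revenue is $L+g_\circ+o(1)$. In the YES case, this can be made $1+(1+\kappa)^{\gamma-1}+o(1)$. In the NO case, convexity in $w$ bounds it by
$$w+\kappa+(1+w/\kappa)^{\gamma-1}+o(1)\le1+\kappa+(1+1/\kappa)^{\gamma-1}+o(1).$$
The gap therefore tends to $1/2$.

Finally, consider the same nest with a single site $y$. Then $g_y^*\ge p$ and $g_\circ^*\ge1$. Offering $y$ forces $g_\circ\to0$, while omitting it forces $g_y/p\to0$. Thus no fixed assortment achieves a constant factor for both states. Giving them weights $1/p$ and $1$ proves the upper bound in Theorem 3(c). ∎
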